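# Linear Time Density Level Set Estimation Beyond the DBSCAN Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fast estimation of the $\lambda$-level set of a density from $n$ samples in $\mathbb R^D$. For $\beta$-regular level sets, Esfandiari, Mirrokni, and Zhong (AAAI'21) obtain Hausdorff error $\tilde O(n^{-1/(2\beta+D)})$ in time $\tilde O(nD)$. We show that their estimator cannot beat this rate even when the level set is a ball, and we give an $O(nD)$ time algorithm that does. Under their assumptions its error is $O((\log n/n)^{1/(2\beta+D)})$. Wherever the boundary of the level set has Hölder smoothness $\gamma>1$, the error drops to $O((\log n/n)^{1/(2\beta+1+(D-1)/\gamma)})$. Wherever the boundary is analytic, it drops to $\tilde O(n^{-1/(2\beta+1)})$, so the dimension leaves the exponent. The algorithm is told neither $\beta$ nor $\gamma$, the level set may have any topology, and the density need not be smooth. The resulting Hausdorff rates are minimax optimal, up to constants in the first two cases and up to logarithms in the third.

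## Introduction

In density-based clustering, the clusters are the connected pieces of a level set $L=\{f\ge\lambda\}$ of the unknown density $f$. DBSCAN (Ester et al. 1996) is the standard way to find them. On large inputs we want such a method to cost little more than reading the data, and to locate $L$ as accurately as the data allow.

The usual analysis assumes $\beta$-regularity: outside $L$, the gap $\lambda-f$ is comparable to the $\beta$-th power of the distance to $L$. Jiang (2017) proved that DBSCAN then has Hausdorff error $\tilde O(n^{-1/(2\beta+D)})$. Jang and Jiang (2019) reached this error in subquadratic time, and Esfandiari, Mirrokni, and Zhong (2021) reached it in time $\tilde O(nD)$ by counting points in grid cells. Shin, Shomorony, and Macgregor (2025) made the last algorithm dynamic. All of these results have the same rate. It is optimal in the worst case, but the hard instances have rough boundaries.

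Faster rates are known in more restricted settings. For a boundary of smoothness $\gamma$, Tsybakov (1997) obtained
$$r_n(\beta,\gamma):=\left(\frac{\log n}{n}\right)^{\frac{1}{2\beta+1+(D-1)/\gamma}}$$
by maximizing an empirical excess mass over piecewise polynomials. This requires a star-shaped level set with a known center, and known regularity parameters. Plug-in methods can also be faster, but they need $f$ itself to be smooth (Rodríguez-Casal and Saavedra-Nieves 2019). Singh, Scott, and Nowak (2009) handle general shapes and unknown $\beta$ with a histogram, at the rate $r_n(\beta,1)$ times a slowly growing factor. They leave two directions open: using higher boundary smoothness, and adapting to regularity that varies in space.

Our main result (Theorem 14) is a single linear time algorithm that does both, under the regularity condition of Esfandiari et al. It attains $r_n(\beta,1)=(\log n/n)^{1/(2\beta+D)}$ with no condition on the shape of $L$. Near every $\gamma$-smooth piece of the boundary it attains $r_n(\beta,\gamma)$, for all $\gamma>1$ at once and with no extra logarithm. Near every analytic piece it attains $\tilde O(n^{-1/(2\beta+1)})$. In the last two guarantees $\beta$ may vary in space, and its local value determines the error. For example, with $D=10$ and $\beta=1$, the exponent improves from $1/12$ to $1/6$ for $C^3$ boundaries and to $1/3$ for analytic ones. Besides the sample and $\lambda$, the only input is one bound $K$ on the constants in the assumptions.

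The algorithm has two parts. The first selects a grid size from the data, in the spirit of Singh et al. and of Jiang's estimate of $\beta$. The second repeatedly replaces the cells along the boundary by wider and thinner slabs that bend with the current estimate. It looks at only $n^{1-c}$ points. Locating a boundary by line searches and interpolation is an idea from active learning (Castro and Nowak 2008). Adapting by not letting later estimates overturn earlier ones goes back to Lepski (1990), and was used for active learning by Locatelli, Carpentier, and Kpotufe (2018). Those methods can query any point of a line. With a passive sample, a line search has to pool points along the unknown boundary, and our slabs do this.

As side results, we prove matching lower bounds for our classes, and we show that no tuning of the earlier grid estimator gives the faster rates. Our results are theoretical. Like the accuracy guarantee of Esfandiari et al., they hold for $n$ large in terms of $D$ and the regularity constants.

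## Algorithm

We recall the earlier estimator and then describe ours. Throughout, $D\ge2$, $d=D-1$ and $\nu=(\log n)/n$. Distances are Euclidean, $B(x,r)$ is a ball, and $\triangle$ is symmetric difference. We work on a real RAM with floor and elementary functions.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $D$ and the integer $K\ge1$, and also on the smoothness parameters $\gamma,H$ where smoothness is assumed. The same holds for asymptotic notation. We always take $n$ large in terms of these quantities, and $\lambda\in[1/K,K]$.

### Clustering via Grid Counts

Let $X$ consist of $n$ independent samples from $f$. The goal is to estimate $L=\{f\ge\lambda\}$ in the Hausdorff distance
$$d_{\rm Haus}(S,L)=\max\Big\{\sup_{x\in S}{\rm dist}(x,L),\ \sup_{x\in L}{\rm dist}(x,S)\Big\}.$$
Esfandiari et al. cut $\mathbb R^D$ into cubes of side $2\varepsilon$. Their estimate is the *core*, which is the set of sample points whose cube holds at least $k$ points. We apply a similar test to more general regions.

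**Definition 1** (Dense region). *For a region $R$ with a weight $\Lambda\ge1$, put*
$$\hat f(R)=\frac{|X\cap R|}{n\,{\rm vol}(R)},\qquad \sigma(R)=7\sqrt{\frac{K\Lambda\nu}{{\rm vol}(R)}}.$$
*The region is* dense *if $\hat f(R)\ge\lambda-2\sigma(R)$.*

### Linear Time DBSCAN with Boundary Refinement

The error we aim for can be smaller than the spacing $n^{-1/D}$ of the sample. Our estimate is therefore a region rather than a subset of $X$. The algorithm uses three constants $A,A',T$, which are fixed in the analysis.

For a power of two $s\le1$, an *$s$-cell* is a cube $s(k+[0,1)^D)\subset[-2K,2K)^D$ with $k\in\mathbb Z^D$. Cells have weight $1$, and we write $\sigma_s=7\sqrt{K\nu/s^D}$. A *scale* is a power of two in $[\nu^{1/(D+1/K)},\nu^{1/(D+3K)}]$, and $s_0$ is the smallest scale. Let $\rho$ be the largest power of two that is at most $1/\log n$. The $\rho$-cells are called *blocks*, and $c_Q$ is the center of block $Q$.

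**Definition 2.**

1. *A block is* active *if it contains a dense $s_0$-cell.*
2. *For an active block $Q$ and a signed coordinate vector $\theta$, the* column *is the union of the blocks $Q+i\rho\theta$ with $|i|\le2D$. The direction $\theta$ is* outward *if every $s_0$-cell of the bottom block $Q-2D\rho\theta$ is dense and the top block $Q+2D\rho\theta$ is inactive. An active block with an outward direction is a* border block.
3. *A scale $s$ is* steep *at an $s$-cell $P$ if $P$ is dense and some $s$-cell $P'$, with center within $As$ of the center of $P$, has $\hat f(P')<\lambda-A'\sigma_s$.*

Consider a border block $Q$, an outward direction $\theta$ and a scale $s$. Write points of the column as $(u,y)$, where $y$ is the height in direction $\theta$ and $u$ lies in the $d$-dimensional base $U$ of $Q$. Define $\hat\beta$ by $s^{2\hat\beta+D}=\nu$, so that $1/K\le2\hat\beta\le3K$. Let $J$ be the largest integer with $2^Js\le(\log n)^{-4(D+2)}$. For $0\le j\le J$, set
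$$v_j=2^js,\qquad m_j=\left\lceil\frac{2\log n}{\log(1/v_j)}\right\rceil,\qquad \Lambda_j=(2m_j+1)^d,$$
$$t_j=T\Lambda_j\,(\nu/v_j^d)^{1/(2\hat\beta+1)},\qquad e_j=2^{d+3}\Lambda_jt_j,\qquad w_j=b_jv_j,$$
where $b_j$ is the least power of two that is at least $2^{d+5}d\,m_j^2\Lambda_j$.

Stage $j$ partitions $U$ into dyadic cubes of side $v_j$, called *tiles*, and into dyadic cubes of side $w_j$, called *windows*. The *nodes* of a window form the product grid of the $m_j+1$ Chebyshev zeros on each side. For a node $u^*$ in a tile $V$ and a height $a$, the *slab*
$$R_a=\{(u,y):u\in V,\ a\le y-p_j(u)+p_j(u^*)<a+t_j\}$$
has volume $v_j^dt_j$ and is given weight $\Lambda_j$. Here $p_j$ is the current fit in Algorithm 1.

**Algorithm 1** Boundary Refinement

1. **Inputs:** $X$, a border block $Q$, an outward direction $\theta$, a scale $s$.
2. Let $p_0(u)$ be the height of the top face of the highest dense $s$-cell of the column over $u$, or the bottom of the column if there is none. Set $g_0=p_0$.
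3. In all slab counts, ignore points outside the *band* $\{(u,y):u\in U,\ |y-p_0(u)|\le2\sqrt s\}$.
4. For $j=0,\dots,J-1$:
   - At each node $u^*$, consider the heights $a\in t_j\mathbb Z$ with $|a-p_0(u^*)|\le\sqrt s$. Let $a(u^*)$ be the largest one for which $R_a$ is dense, or the smallest one if none is.
   - On each window, let $p_{j+1}$ be the polynomial of degree at most $m_j$ in each variable that interpolates the values $a(u^*)$.
   - Let $g_{j+1}(u)$ be the point of $[g_j(u)-e_j,\ g_j(u)+e_j]$ closest to $p_{j+1}(u)$.
5. Return $g_J$, represented by $p_0,\dots,p_J$.

**Algorithm 2** Linear Time DBSCAN

1. **Inputs:** $X,\lambda,K$.
2. **//Choose scales:** For a border block $Q$, let $s_Q$ be the smallest scale that is steep at a cell centered within $4D\rho$ of $c_Q$. For any other active block, use the smallest scale that is steep anywhere. If the required scale does not exist, use $s_0$.
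3. **//Refine:** Let $\hat L_0$ be the union, over active blocks $Q$, of the dense $s_Q$-cells in $Q$. For each border block $Q$, run Algorithm 1 with scale $s_Q$ and any outward direction, and delete from $\hat L_0$ the points $(u,y)\in Q$ with $y>g_J(u)$.
4. **//Restore thin parts:** Start with $\hat L=\hat L_0$. For each dense $s_Q$-cell of each border block $Q$, add its center $x$ to $\hat L$, unless $\hat L_0$ contains the center of an $s_Q$-cell within distance $3As_Q$ of $x$.
5. **//Cluster:** Return $\hat L$, split according to the connected components of the union of the closed active blocks.

Algorithm 1 has no stopping rule. It needs none, because the late stages can move the estimate only slightly.

**Lemma 3.** *For every input and $0\le j\le J$, we have $\Lambda_j\le(\log n)^d$, $w_j\le v_j^{3/4}\le\rho$ and $T/n\le t_j=o(\sqrt s)$. For $j<J$, we have $t_{j+1}\ge2^{-d}t_j$. Moreover, $|g_J-g_j|\le Ce_j$ on $U$. In particular, $|g_J-p_0|\le Cs$.*

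*Proof.* Since $v_j\le(\log n)^{-4(D+2)}$, we have $2m_j+1\le\log n$ and $b_j\le(\log n)^{D+2}\le v_j^{-1/4}$. The bound $t_j\ge T/n$ follows from $\nu/v_j^d\ge1/n$. Next,
$$t_j=T\Lambda_j\,s\,2^{-j\alpha},\qquad \alpha=\frac{d}{2\hat\beta+1}\in\Big[\frac1{3K+1},\,d\Big],$$
and $\Lambda_j$ is nondecreasing. This gives the other bounds on $t_j$.

For $j+i\le J$ we have $\log(1/v_j)\le(1+i)\log(1/v_{j+i})$, so $m_{j+i}\le(1+i)m_j$. Hence $e_{j+i}\le(1+i)^{2d}2^{-i\alpha}e_j$. Summing the bounds $|g_{j+i+1}-g_{j+i}|\le e_{j+i}$ gives $|g_J-g_j|\le Ce_j$. Finally, $m_0\le C$, so $e_0\le Cs$. □

**Theorem 4** (Running time). *Suppose that $X\subset[-K,K]^D$ and that $\hat f(P)\le2K$ for every $s_0$-cell $P$. Then Algorithm 2, including the labeling of all sample points, takes $O(nD)+Cn^{1-c}$ time, with an absolute constant in the first term. Membership in $\hat L$ can afterwards be decided in polylogarithmic time.*

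*Proof.* There are $O(s_0^{-D})=O(n^{1-c})$ cells over all scales. We put the points into an array of lists indexed by the $s_0$-cells, in $O(D)$ time per point, and get the coarser counts by addition. Step 2 inspects $O(1)$ neighbors of each cell. There are only polylogarithmically many blocks and stages.

The $s_0$-cells that meet a band have total volume at most $n^{-c}$. They therefore hold $O(n^{1-c})$ points, which we read off the lists. At a node, we compute the slab index of each band point over its tile and sort these indices. Empty slabs can be skipped, because $\sigma(R_a)\le7\sqrt K\,t_j^{\hat\beta}=o(1)$. A tile contains at most $\Lambda_j$ nodes. Interpolating on a window and evaluating $p_j$ or $g_J$ at a point each take polylogarithmic time. So Steps 3–5 take $O(n^{1-c})$ time, after decreasing $c$.

By Lemma 3, an $s_0$-cell that misses the bands lies wholly inside or wholly outside $\hat L_0$, so its points are labeled by table lookup. Each of the other $O(n^{1-c})$ points needs at most one evaluation of $g_J$. So does a membership query. □

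## Theoretical Analysis for Density Level Set Estimation

The analysis takes place on one event. Call a region *testable* if it is a cell of some scale, or a slab that Algorithm 1 examines on some input.

**Lemma 5.** *If $f\le K$, then with probability at least $1-n^{-2}$, every testable region $R$ with $\sigma(R)\le1$ satisfies*
$$\Big|\hat f(R)-\frac1{{\rm vol}(R)}\int_Rf\Big|\le\sigma(R).$$

*Proof.* Put $q=\Lambda\nu/{\rm vol}(R)\le1$. By Bernstein's inequality, the deviation is at most $\sqrt{10Kq}+10q/3\le\sigma(R)$, except with probability $2n^{-5\Lambda}$. There are at most $n$ cells.

For slabs, fix the block, direction, scale and stage $j$, in one of polylogarithmically many ways. There are at most $n$ nodes and at most $n^2$ heights. If $j=0$, then $p_j$ is constant on the tile and does not affect the slab. If $j\ge1$, the tile lies in one window of the previous stage. There $p_j$ is determined by at most $\Lambda_j$ heights, each with at most $n^2$ possible values. This gives at most $n^{3+2\Lambda_j}\le n^{3\Lambda_j}$ slabs. A union bound completes the proof. □

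### Regularity Assumptions

**Assumption 6.** *The density satisfies $f\le K$ and vanishes outside $[-K,K]^D$. The set $L$ is nonempty and closed. There is a $K$-Lipschitz function $\beta:\mathbb R^D\to[1/K,K]$ such that*
$$\frac1K\le\frac{\lambda-f(x)}{\min\{{\rm dist}(x,L),1\}^{\beta(x)}}\le K\qquad\text{for all }x\notin L.$$

Esfandiari et al. assume that $f$ is continuous with compact convex support, and that
$$C_1{\rm dist}(x,L)^\beta\le\lambda-f(x)\le C_2{\rm dist}(x,L)^\beta\quad\text{whenever }0<\lambda-f(x)\le\lambda_c.$$
We read continuity as continuity on $\mathbb R^D$, since their proofs integrate a lower bound on $f$ over whole cubes. If $\lambda-f(x)>\lambda_c$, the intermediate value theorem then gives ${\rm dist}(x,L)\ge(\lambda_c/C_2)^{1/\beta}$. So their hypotheses imply Assumption 6 with constant $\beta$, for all large enough $K$.

**Definition 7** (Smooth boundary point). *Let $1<\gamma<\infty$ and $H\ge1$. A point $z\in\partial L$ is* $(\gamma,H)$-smooth *if there is a real function $\phi$ on $B(z,1/H)$ with*
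$$L\cap B(z,1/H)=\{\phi\le0\},\qquad|\nabla\phi|\ge1/H,\qquad\|\phi\|_{C^\gamma}\le H.$$
*The norm bounds the derivatives up to order $k=\lceil\gamma\rceil-1$ and the $(\gamma-k)$-Hölder constants of those of order $k$. The point is $(\omega,H)$-smooth, or* analytic, *if in place of the norm bound, $\phi$ has a holomorphic extension bounded by $H$ on the complex ball of radius $2/H$ about $z$.*

We put $r_n(\beta,\omega)=\nu^{1/(2\beta+1)}(\log n)^{5D^2}$.

### Parameters Used in Theoretical Analysis

Set
$$K_1=Ke^{10DK},\quad A'=2^{K+2}K_1^2+1,\quad A=4\sqrt D\,\big(2^{D/2}K_1^2(A'+1)\big)^K,\quad\kappa=\frac1{14D}.$$
The constant $T\ge2A/\kappa$ depends only on $D$ and $K$. It is fixed in the proof of Lemma 12.

For a block $Q$, write $\beta_Q=\beta(c_Q)$, $h_Q=\nu^{1/(2\beta_Q+D)}$ and $B_Q=B(c_Q,10D\rho)$. A column of $Q$ lies within $3D\rho$ of $c_Q$. On $B_Q$ we have $|\beta(x)-\beta_Q|\le10DK/\log n$. So for $x\in B_Q$ and $\delta\in[1/n,1]$,
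$$\begin{aligned}{\rm dist}(x,L)\le\delta&\ \Rightarrow\ f(x)\ge\lambda-K_1\delta^{\beta_Q},\\ {\rm dist}(x,L)\ge\delta&\ \Rightarrow\ f(x)\le\lambda-\delta^{\beta_Q}/K_1.\end{aligned}\tag{1}$$
If $\beta$ is constant, (1) holds for all $x$. In the same way, $r_n(\beta(x),\gamma)$ changes by a bounded factor when $x$ moves by $O(\rho)$. We will also use
$$\sigma_s/s^{\beta_Q}=7\sqrt K\,(h_Q/s)^{\beta_Q+D/2}.\tag{2}$$

### Density Level Set Estimation

In this subsection, Assumption 6 and the event of Lemma 5 are in force. We first record what the test detects.

**Lemma 8.** *Let $R\subset B_Q$ be testable with $\sigma(R)\le1$, and let $\delta\in[1/n,1]$.*

1. *If $R\subset L$, then $R$ is dense. It is also dense if all of $R$ is within $\delta$ of $L$ and $K_1\delta^{\beta_Q}\le\sigma(R)$.*
2. *If ${\rm dist}(R,L)\ge\delta$ and $\delta^{\beta_Q}\ge4K_1\sigma(R)$, then $R$ is not dense.*

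*For constant $\beta$, the condition $R\subset B_Q$ is not needed. Furthermore, every block that meets $L$ is active, and every dense cell of any scale lies within $n^{-c}$ of $L$.*

*Proof.* By (1), we have $f\ge\lambda-\sigma(R)$ on $R$ in the first case and $f\le\lambda-4\sigma(R)$ in the second. Apply Lemma 5. Since $s_0=o(h_Q)$, equation (2) and part 1 show that every $s_0$-cell meeting $L$ is dense. The last claim follows from part 2, because $s$ and $\sigma_s$ are at most $n^{-c}$ for every scale. □

Next we show that Step 2 finds the right scale. No smoothness is needed for this.

**Lemma 9.** *Let $Q$ be a border block, or let $\beta$ be constant and $Q$ be any active block. Then $s_Q\asymp h_Q$. Every $s_Q$-cell in $B_Q$ that meets $L$ is dense, and every dense one lies within $2As_Q$ of $L$. The constants do not depend on $T$.*

*Proof.* Write $\beta=\beta_Q$ and $h=h_Q$. Let $s^*$ be the largest power of two with $K_1(\sqrt Ds^*)^\beta\le\sigma_{s^*}$. By (2), $s^*\asymp h$, so $s^*$ is a scale. By Lemma 8, cells of scale at most $s^*$ that meet $L$ are dense. Maximality gives
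$$\sigma_{s^*}<2^{D/2}K_1(2\sqrt Ds^*)^\beta.\tag{3}$$

*Upper bound on $s_Q$.* We first find a point $z'$ with ${\rm dist}(z',L)=(A-\sqrt D)s^*$. Such points exist because $L$ is nonempty and bounded, and any of them will do if $Q$ is not a border block.

For a border block we need $z'$ near $Q$. The top block contains an $s_0$-cell that is not dense, and hence a point with $f<\lambda-\sigma_{s_0}$. Since $h^\beta=o(\sigma_{s_0})$, (1) shows that this point is farther than $As^*$ from $L$. Also, some point of $L$ is within $n^{-c}$ of the active block $Q$. The segment between these two points contains a suitable $z'$, within $3D\rho$ of $c_Q$.

Let $z\in L$ be nearest to $z'$, and let $P\ni z$ and $P'\ni z'$ be $s^*$-cells. Then $P$ is dense, the two centers are within $As^*$, and ${\rm dist}(P',L)\ge As^*/2$. By (1), (3) and the choice of $A$, on $P'$ we have
$$\lambda-f\ge(As^*/2)^\beta/K_1>(A'+1)\sigma_{s^*}.$$
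So $s^*$ is steep at $P$, and $s_Q\le s^*$.

*Lower bound on $s_Q$.* Put $s=s_Q$ and $\delta=(4K_1\sigma_s)^{1/\beta}$. Since $s_0\le s\le s^*$, we have $s\le\delta=o(1)$. By Lemma 8, every dense $s$-cell has a point within $\delta$ of $L$. Let $P,P'$ be the cells that made $s$ steep in Step 2.

Suppose that $(A+\sqrt D)s\le\delta$. Then $P'$ lies within $2\delta$ of $L$, so
$$\hat f(P')\ge\lambda-K_1(2\delta)^\beta-\sigma_s\ge\lambda-A'\sigma_s,$$
a contradiction. Hence $\delta<(A+\sqrt D)s$. With (2), this gives $s\ge ch$. It also shows that dense cells lie within $\delta+\sqrt Ds\le2As$ of $L$. □

**Lemma 10.** *Both $\hat L_0\triangle L$ and $\hat L\triangle L$ lie within $n^{-c}$ of $\partial L$.*

*Proof.* Points of $\hat L\setminus L$ lie in dense cells, so Lemma 8 applies to them. It remains to consider $x\in L\setminus\hat L_0$. Its block $Q$ is active; put $s=s_Q$. If the $s$-cell of $x$ is not dense, that cell is not contained in $L$, and we are done.

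Otherwise $x=(u,y)$ was deleted, so $g_J(u)<y\le p_0(u)$. By Lemma 3, $x$ is within $Cs$ of $(u,p_0(u))$. This point touches either an $s$-cell that is not dense or the inactive top block. In both cases it is within $\sqrt Ds$ of the complement of $L$. □

We now turn to the smooth parts of the boundary. In the next three lemmas, $z$ is a $(\gamma,H)$-smooth point, with $1<\gamma<\infty$ or $\gamma=\omega$. The block $Q$ is active, meets $B(z,1/(2H))$, and satisfies ${\rm dist}(c_Q,\partial L)\le\sqrt D\rho$. We write $s=s_Q$ and $\beta=\beta_Q$.

**Lemma 11.** *The block $Q$ is a border block. For each outward direction there is a function $g$ on $U$, whose graph stays at least $\rho/2$ from both ends of the column, such that in the column*
$$(u,y)\in L\iff y\le g(u),\qquad{\rm dist}((u,y),L)\ge\kappa\,(y-g(u)).\tag{4}$$
*Moreover, $0\le p_0-g\le t_0$. If $\gamma\ne\omega$, then $\|g\|_{C^\gamma}\le C$. If $\gamma=\omega$, then $g$ has a holomorphic extension bounded by $C$ on a complex ball of radius $c$ about the center of $U$.*

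*Proof.* Take $z_0\in\partial L$ within $\sqrt D\rho$ of $c_Q$. Put $\psi=\phi/|\nabla\phi(z_0)|$ and $\mathbf n=\nabla\psi(z_0)$. Uniformly on $B_Q$,
$$\nabla\psi=\mathbf n+o(1),\qquad\psi(x)=\langle\mathbf n,x-z_0\rangle+o(\rho).$$
In particular, $\psi$ is $2$-Lipschitz there. For $x$ in a column, the nearest point of $L$ lies in $B_Q$. Hence $\psi(x)\le2\,{\rm dist}(x,L)$.

Some signed coordinate vector $\theta$ has $\langle\mathbf n,\theta\rangle\ge1/\sqrt D$. On its top block,
$$\psi\ge2\sqrt D\rho-\sqrt D\rho-\tfrac12\sqrt D\rho-o(\rho)\ge\rho/2.$$
Similarly, $\psi\le-\rho/2$ on its bottom block. So the top block is at distance at least $\rho/4$ from $L$, and the bottom block is inside $L$. By Lemma 8, $\theta$ is outward.

Now let $\theta$ be any outward direction. By Lemma 8, $\psi>0$ on the top block and $\psi\le o(\rho)$ on the bottom block. These blocks contain the two points $c_Q\pm(2D\rho\theta-\rho\mathbf n/3)$. Comparing the values of $\psi$ at them gives $4D\langle\mathbf n,\theta\rangle\ge2/3-o(1)$. Thus $\partial_\theta\psi\ge1/(7D)$ on $B_Q$.

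It follows that $\psi$ has exactly one zero $g(u)$ on each vertical line of the column, at least $\rho/2$ from its ends. Above the graph,
$$(y-g(u))/(7D)\le\psi(u,y)\le2\,{\rm dist}((u,y),L),$$
which proves (4). Since $\partial_\theta\phi\ge1/(7DH)$, the Hölder and holomorphic implicit function theorems give the stated regularity of $g$.

Finally, we apply Lemma 9. The $s$-cell containing $(u,g(u))$ is dense, so $p_0\ge g$. The point $(u,p_0(u))$ is within $2As$ of $L$, so $p_0-g\le2As/\kappa\le t_0$. □

Call stage $j$ *good* if, on each of its windows, $g$ is uniformly within $2^{-d-2}t_j$ of a polynomial of degree at most $m_j$ in each variable. The next lemma is the main step. The fit from a good stage may be off by many slab thicknesses. However, it is almost *parallel* to the boundary across each tile of the next stage, and that is all the next search needs.

**Lemma 12.** *Let $j\le J$, and suppose that stages $0,\dots,j-1$ are good. Then $|g_j-g|\le e_j$ on $U$, and $p_j-g$ varies by at most $t_j$ on each tile of stage $j$.*

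*Proof.* We first bound the noise in a slab. Lemma 9 gives $s\asymp h_Q$, so $|\hat\beta-\beta|\le C/\log n$. As $1/n\le\nu/v_j^d\le1$, it follows that
$$t_j\asymp T\Lambda_j(\nu/v_j^d)^{1/(2\beta+1)},\tag{5}$$
with constants independent of $T$. Hence $v_j^dt_j^{2\beta+1}\ge cT\Lambda_j\nu$, and a slab $R$ of stage $j$ has $\sigma(R)\le CT^{-1/2}t_j^\beta$. We fix $T$, in terms of $D$ and $K$ only, so large that
$$4K_1\sigma(R)\le(\kappa t_j)^\beta.\tag{6}$$
By Lemma 3, $1/n\le\kappa t_j\le1$. In particular, $\sigma(R)\le1$.

We now use induction on $j$. The case $j=0$ is the bound $0\le p_0-g\le t_0$. Assume the conclusion for some $j<J$, and let stage $j$ be good.

*The search.* Fix a node $u^*$. By the induction hypothesis, each $(u,y)\in R_a$ satisfies
$$a-g(u^*)-t_j\le y-g(u)<a-g(u^*)+2t_j.$$
For the heights considered, this gives $|y-p_0(u)|\le\sqrt s+2t_0+2t_j\le2\sqrt s$. So the slabs lie in the band and in the column, and their counts are exact.

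If $a\le g(u^*)-2t_j$, then $R_a\subset L$, so $R_a$ is dense. If $a\ge g(u^*)+2t_j$, then ${\rm dist}(R_a,L)\ge\kappa t_j$ by (4), so $R_a$ is not dense by (6) and Lemma 8. The search range contains a multiple of $t_j$ in $(g(u^*)-3t_j,\ g(u^*)-2t_j]$. Therefore $|a(u^*)-g(u^*)|\le3t_j$.

*The interpolation.* Consider one-dimensional data bounded by $1$ at the $m+1$ Chebyshev zeros. By discrete orthogonality, the interpolant has constant Chebyshev coefficient at most $1$ in absolute value, and $m$ further coefficients at most $2$. So it is bounded by $2m+1$. Thus interpolation on a window increases the maximum norm by a factor of at most $\Lambda_j$.

Let $q$ be the polynomial that approximates $g$ on the window. At the nodes, $|p_{j+1}-q|\le4t_j$. So on the whole window,
$$|p_{j+1}-q|\le4\Lambda_jt_j,\qquad|p_{j+1}-g|\le5\Lambda_jt_j\le e_{j+1}.$$
The interval $[g_j(u)-e_j,\ g_j(u)+e_j]$ contains $g(u)$, so projecting onto it does not increase the error. Hence $|g_{j+1}-g|\le e_{j+1}$.

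*The variation.* By Markov's inequality for polynomials, each partial derivative of $p_{j+1}-q$ is at most $(2m_j^2/w_j)\cdot4\Lambda_jt_j$ in absolute value on the window. A tile of stage $j+1$ has side $2v_j$ and lies in one such window. On this tile, $p_{j+1}-g$ therefore varies by at most
$$\frac{16d\,m_j^2\Lambda_j}{b_j}\,t_j+2\cdot2^{-d-2}t_j\le2^{-d}t_j\le t_{j+1}.\qquad\square$$

**Lemma 13.** *On $U$ we have $|g_J-g|\le Cr_n(\beta,\gamma)$.*

*Proof.* First let $\gamma\ne\omega$, and put $r=r_n(\beta,\gamma)$, so that $r^{2\beta+1+d/\gamma}=\nu$. For a constant $\eta\in(0,1)$, let $j^*$ be the largest integer with $2^{j^*}s\le\eta r^{1/\gamma}$. Since $\gamma>1$, we have $s=o(r^{1/\gamma})$. Also $r^{1/\gamma}\le n^{-c}$. Hence $0\le j^*\le J$.

For $j\le j^*$, the numbers $m_j,\Lambda_j,b_j$ are at most $C$, and (5) gives $t_j\ge cr$. These constants do not depend on $\eta$. On a window, the Taylor polynomial of $g$ of degree $\min\{m_j,\lceil\gamma\rceil-1\}$ has error at most
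$$C(w_j^\gamma+w_j^{m_j+1})\le C(\eta^\gamma r+n^{-2}),$$
because $v_j^{m_j}\le n^{-2}$. As $r\ge1/n$, all these stages are good once $\eta$ is small enough. Lemmas 12 and 3 now give $|g_J-g|\le Ce_{j^*}$, whatever happens in later stages. Since $v_{j^*}\asymp r^{1/\gamma}$, (5) gives $e_{j^*}\le Cr$.

Now let $\gamma=\omega$. By Cauchy's estimates and $w_j\le v_j^{3/4}$, the Taylor polynomial of degree $m_j$ has error at most
$$C(Cw_j)^{m_j+1}\le Cv_j^{(m_j+1)/2}\le C\sqrt{v_j}/n=o(t_j).$$
So every stage is good. By Lemma 12 and (5),
$$|g_J-g|\le e_J\le C\Lambda_J^2v_J^{-d}\nu^{1/(2\beta+1)}\le C(\log n)^{d(4D+10)}\nu^{1/(2\beta+1)}.$$
Finally, $d(4D+10)\le5D^2$. □

We can now bound the error of the output.

**Theorem 14.** *Under Assumption 6, for large $n$, the following hold together with probability at least $1-n^{-2}$. Algorithm 2 runs in $O(nD)$ time, and:*

1. *If $\beta$ is constant, then $d_{\rm Haus}(\hat L,L)\le C(\log n/n)^{1/(2\beta+D)}$, whatever the shape of $L$.*
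2. *Let $z$ be $(\gamma,H)$-smooth, with $1<\gamma<\infty$ or $\gamma=\omega$, and let $x\in B(z,1/(4H))$. If $x\in\hat L$, then ${\rm dist}(x,L)\le Cr_n(\beta(x),\gamma)$. If $x\in L$, then ${\rm dist}(x,\hat L)\le Cr_n(\beta(x),\gamma)$.*
3. *If every point of $\partial L$ is $(\gamma,H)$-smooth and $\bar\beta=\max_{\partial L}\beta$, then*
$$d_{\rm Haus}(\hat L,L)\le\begin{cases}C\,(\log n/n)^{\frac1{2\bar\beta+1+(D-1)/\gamma}},&1<\gamma<\infty,\\[4pt] C\,(\log n/n)^{\frac1{2\bar\beta+1}}(\log n)^{5D^2},&\gamma=\omega.\end{cases}$$

*Proof.* On the event of Lemma 5, each $s_0$-cell has $\hat f\le K+1\le2K$, so Theorem 4 gives the running time.

*Part 1.* By Lemma 9, every point of $\hat L$ in a block $Q$ is within $2As_Q$ of $L$. Conversely, let $x\in L$. Its block $Q$ is active and its $s_Q$-cell is dense. If $Q$ is not a border block, then $x\in\hat L$. Otherwise Step 4 ensures ${\rm dist}(x,\hat L)\le(3A+\sqrt D)s_Q$. In all cases $s_Q\le Cr_n(\beta,1)$.

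*Part 2.* Write $r(x)=r_n(\beta(x),\gamma)$. We claim that
$$x\in(\hat L_0\triangle L)\cap B(z,1/(2H))\ \Rightarrow\ {\rm dist}(x,\partial L)\le Cr(x).\tag{7}$$
The block of such an $x$ is active, and by Lemma 10 its center is within $\sqrt D\rho$ of $\partial L$. So Lemmas 11–13 apply. Write $x=(u,y)$. If $x\notin L$, then $g(u)<y\le g_J(u)$. If $x\in L$, its cell is dense by Lemma 9, so it was deleted, and $g_J(u)<y\le g(u)$. In both cases Lemma 13 gives (7).

Next, take $x\in L\cap B(z,1/(3H))$ and $0<\tau\le\rho$, and put $x_\tau=x-\tau\nabla\phi(x)/|\nabla\phi(x)|$. On $B(x_\tau,\tau/2)$ we have $\phi\le-\tau/(2H)+o(\tau)<0$, so this ball lies in $L$. By (7), there is a constant $C'$ such that
$$C'r(x)\le\tau\le\rho\ \Rightarrow\ \text{every point within }\tau/4\text{ of }x_\tau\text{ is in }\hat L_0.\tag{8}$$
Taking $\tau=C'r(x)$ proves the bound on ${\rm dist}(x,\hat L)$.

The bound on ${\rm dist}(x,L)$ follows from (7), provided Step 4 adds no point in $B(z,1/(4H))$. So let $x'$ be the center of a dense $s_Q$-cell of a border block, with $x'$ in this ball. By Lemma 9, some $x\in L$ is within $2As_Q$ of $x'$, and $r(x)=o(s_Q)$. Apply (8) with $\tau=2\sqrt Ds_Q$. It shows that $\hat L_0$ contains the center of the $s_Q$-cell of $x_\tau$. That center is within $(2A+\frac52\sqrt D)s_Q\le3As_Q$ of $x'$, so $x'$ is not added.

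*Part 3.* By Lemma 10, every $x\in\hat L\triangle L$ is within $n^{-c}$ of some $z\in\partial L$. Apply part 2 at $z$, and note that $r(x)\le Cr_n(\bar\beta,\gamma)$. □

**Remark 15.** Part 1 recovers the rate in Theorem 13 and Remark 14 of Esfandiari et al., without knowledge of $\beta$. Parts 2 and 3 improve the exponent for every $\gamma>1$. Part 2 is local, so a corner or a rough cluster in one place does not spoil the rate elsewhere.

**Connected components estimation.** To recover the clusters we assume a small gap between them.

**Corollary 16.** *In the setting of part 1 or part 3 of Theorem 14, suppose that distinct components of $L$ are more than $3\sqrt D/\log n$ apart. Then the returned clusters are in bijection with the components of $L$, and each matched pair satisfies the same Hausdorff bound.*

*Proof.* Each active block is within $n^{-c}$ of $L$. Two points that are within $n^{-c}$ of the same block, or of touching blocks, are less than $3\sqrt D\rho$ apart. So each active block is near exactly one component, and touching active blocks are near the same one.

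The blocks that meet a given component are active, and their closures have a connected union. Every other active block near that component touches one of them. This gives the bijection. The bounds of Theorem 14 are $o(\rho)$, so they hold within each matched pair. □

## Lower Bounds

We show that the new rates are optimal, and that the earlier estimator does not reach them. Both arguments start from the density
$$f_0(x)=F(|x|-R_0),\qquad F(a)=(\lambda-C_0a_+^\beta)_+ .$$
Here $R_0$ is chosen so that $\lambda\,{\rm vol}(B(0,R_0))=1/2$, and $C_0$ so that $f_0$ has mass $1$. Its level set is the closed ball of radius $R_0$, and it satisfies the assumptions of Esfandiari et al. In this section, constants depend only on $D,\lambda,\beta,\gamma$.

The first proof adapts the standard bump argument, used for level sets by Tsybakov (1997), to our classes.

**Theorem 17.** *Fix $\lambda,\beta>0$ and $1\le\gamma<\infty$. There are $K,H,c$ such that, for large $n$, every estimator has Hausdorff error at least $c\,r_n(\beta,\gamma)$ with probability at least $1/3$ on some continuous density satisfying Assumption 6 with constant $\beta$. If $\gamma>1$, all boundary points of its level set are $(\gamma,H)$-smooth. For $\gamma=\omega$ the same holds with the lower bound $c\,n^{-1/(2\beta+1)}$.*

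*Proof.* Let $t=\eta\,r_n(\beta,\gamma)$ for a small constant $\eta$, and let $w=t^{1/\gamma}$. Choose $M\ge cw^{-d}$ unit vectors $\zeta_i$ at mutual distance at least $2w$. Let $\xi$ be a smooth function supported in the unit ball, with $0\le\xi\le1=\xi(0)$. For $x\ne0$, put
$$a(x)=|x|-R_0,\qquad\xi_i(x)=t\,\xi\Big(\frac{x/|x|-\zeta_i}{w}\Big),\qquad a_i=a+\xi_i\min\Big\{1,\Big(1-\frac a{2t}\Big)_+\Big\}.$$
The function $F(a_i)$ equals $\lambda$ near the origin and is at most $f_0$. It differs from $f_0$ by $O(t^\beta)$, and only on a set of volume $O(tw^d)$. Define $f_i$ by adding back the missing mass, as a multiple of a fixed continuous density supported in $B(0,R_0/2)$.

The level set of $f_i$ is $L_i=\{a+\xi_i\le0\}\cup\{0\}$. Outside $L_i$ we have $(a+\xi_i)/2\le a_i\le a+\xi_i$. The function $a+\xi_i$ has radial derivative $1$, and its gradient is bounded outside $B(0,R_0/2)$ because $t\le w$. Hence $a_i\asymp{\rm dist}(\cdot,L_i)$ outside $L_i$, and Assumption 6 holds with a fixed $K$. Since $t=w^\gamma$, the function $a+\xi_i$ has bounded $C^\gamma$ norm near $\partial L_i$. This gives smoothness with a fixed $H$.

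For $k\ne i$, the point $R_0\zeta_i$ lies in $L_k$ and is at distance at least $ct$ from $L_i$. On the other hand, $f_0\ge\lambda/2$ wherever $f_i\ne f_0$, so
$$n\,{\rm KL}(f_i\|f_0)\le n\int\frac{(f_i-f_0)^2}{f_0}\le Cn\,t^{2\beta+1}w^d\le C\eta\log n.$$
Also $\log M\ge c\log n$, with $c$ independent of $\eta$. By Fano's inequality, for small $\eta$ every test for $i$ errs with average probability at least $1/3$. This proves the first claim.

For $\gamma=\omega$, use one alternative with $\xi_1\equiv t=\eta\,n^{-1/(2\beta+1)}$. The two level sets are concentric balls at Hausdorff distance $t$, and $n\,{\rm KL}(f_1\|f_0)\le C\eta$. Pinsker's inequality and the two-point testing bound complete the proof. □

On $f_0$, Algorithm 2 has error $\tilde O(n^{-1/(2\beta+1)})$. The grid estimator is polynomially worse on the same input.

**Proposition 18.** *There is $c>0$ such that, for large $n$ and every deterministic choice of $k$ and $\varepsilon$, the core of Esfandiari et al. on a sample from $f_0$ has Hausdorff error more than $r=c\,n^{-1/(2\beta+D)}$ with probability at least $1/4$.*

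*Proof.* Let $s=2\varepsilon$ be the side of the grid. We choose a large constant $M$ first, and then $c$.

Suppose that $s>Mr$. The numbers in $[-R_0,R_0]$ within $4r$ of $s\mathbb Z$ form a set of length $O(1/M+r)$. Each coordinate of a uniform point of $\partial L$ has an absolutely continuous law. So, for large $M$, a union bound over coordinates yields $x\in\partial L$ such that $B(x,4r)$ lies in one grid cube. If this cube holds fewer than $k$ points, no core point is within $r$ of $x$. Otherwise all its sample points are in the core. Since $nr^D\to\infty$, with probability tending to $1$ one of them lies in $B(x+3rx/|x|,r)$, which is farther than $r$ from $L$.

Suppose that $s\le Mr$. Let $x=(R_0,0,\dots,0)$ and $x'=(R_0+q,0,\dots,0)$, where $q\in s\mathbb Z\cap(2r,2r+s]$. Let $E$ and $E'$ be the events that some core point is within $r$ of $x$ and of $x'$, respectively. An error of at most $r$ requires that $E$ holds and $E'$ fails.

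Up to translation, the two events are the same function of the samples in $B(x,r+\sqrt Ds)$ and in $B(x',r+\sqrt Ds)$. On both balls, $f_0=\lambda-O(r^\beta)$. So the laws of these two restricted samples, after translation, have Kullback–Leibler divergence $O(nr^{2\beta+D})$. For small $c$, Pinsker's inequality gives $\Pr[E]-\Pr[E']\le1/2$. Hence
$$\Pr[E\setminus E']\le\min\{\Pr[E],\,1-\Pr[E']\}\le3/4.\qquad\square$$
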